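# Sharp Accuracy Exponents for Two Primal-Dual Affine Scaling Step Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Wright proved that their affine scaling algorithm with parameter $\delta\in(0,1)$ reduces the gap of a skew-symmetric linear complementarity problem by a factor $\epsilon$ in $O(n\delta^{-1}\pi_0^{-1}\epsilon^{-\delta}\log(1/\epsilon))$ iterations, where $\pi_0$ measures the initial centrality. We show that this bound is tight in all four parameters at once, up to a power of $\log(n/(\pi_0\epsilon))$, provided that $\epsilon\le10^{-3}$ and that $n$ is large and exceeds a fixed power of this logarithm. For steps that do not increase the Tanabe-Todd-Ye potential with parameter $n+\delta$ and are not too short, we show that the exponent falls from $\delta$ to $\delta/2$ on skew-symmetric problems with a central start. The longest such step attains the exponent $\delta/2$ when $n=3$.

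**Key words:** primal-dual affine scaling, lower bounds, potential reduction, linear programming, linear complementarity

## 1 Introduction

Primal-dual affine scaling applies Newton's method to the complementarity conditions without any centering. Monteiro, Adler, and Resende [6] showed that very short steps make it polynomial. Longer steps were analyzed by Mizuno and Nagasawa [5], Tunçel [11], and Monteiro and Wright [7]. These methods let centrality deteriorate like a power $\delta$ of the gap, and their analyses give polynomial bounds when $\delta$ is tied to the target accuracy. We ask what a fixed $\delta$ really costs.

We consider the linear complementarity problem (LCP)
$$y=Mx+q,\qquad x,y\ge0,\qquad x^Ty=0,\tag{1}$$
with $M$ skew-symmetric of order $n$. From a strictly feasible point, the methods take a step $\alpha$ along the solution of
$$\Delta y=M\Delta x,\qquad \Delta x_i/x_i+\Delta y_i/y_i=-1\quad(i=1,\dots,n).\tag{2}$$
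Put $\chi_i=-\Delta x_i\Delta y_i/(x_iy_i)$ and $\chi=\max_i\chi_i\ge0$. For such $M$, the basic algorithm of [7] uses
$$\alpha=\delta/(\delta+\chi),\qquad 0<\delta<1.\tag{3}$$
Let $K(\epsilon)$ be the number of iterations needed to reduce $x^Ty$ to $\epsilon$ times its initial value, and let $\pi_0=n\min_ix_i^0y_i^0/(x^0)^Ty^0$. Theorem 3.6 of [7] gives superlinear convergence and
$$K(\epsilon)=O\Big(\frac{n}{\delta\pi_0}\,\epsilon^{-\delta}\log\frac1\epsilon\Big).\tag{4}$$

After the preparations of Section 2, we construct in Section 3 problems on which
$$K(\epsilon)=\Omega\Big(\frac{n}{\delta\pi_0}\,\epsilon^{-\delta}L^{-120}\Big),\qquad L=\Big\lceil\log\frac n{\pi_0\epsilon}\Big\rceil.\tag{5}$$
The construction requires $\epsilon\le10^{-3}$, $n$ large, and $n\ge L^{300}$; the powers of $L$ are not optimized. It covers every $\pi_0\in(0,1]$, and so includes starts on the central path.

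Section 4 concerns the potential
$$\psi(x,y)=(n+\delta)\log x^Ty-\sum_i\log x_iy_i.\tag{6}$$
Its level sets lie in the neighborhoods used to prove (4), which suggests the same exponent. We prove instead a bound with exponent $\delta/2$ from a central start. It applies to the Armijo method of [7] and to the longest step that does not increase $\psi$. A problem of order three shows that $\delta/2$ is exact for the latter, and gives the same lower bound for Tunçel's method. We also obtain a lower bound $\epsilon^{-\Omega(\delta)}$ for the Armijo method, from a noncentral start with $1/\pi_0$ polylogarithmic in $1/\epsilon$.

The closest published lower bounds known to us concern the dependence on $n$. Todd and Ye [10] obtained order $n^{1/3}$ for long-step primal-dual methods. Deza, Nematollahi, and Terlaky [3] and Mut and Terlaky [9] came close to $\sqrt n$ for path following. The bounds in [1, 2] are exponential in $n$, but on instances where $\log(1/\epsilon)$ is exponential too. None of these detects a power of $1/\epsilon$. We borrow repeated folding from the examples of Klee and Minty [4] and Murty [8], and weighting by repeated constraints from [3].

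Logarithms are natural. Implied constants are absolute unless stated otherwise. A superscript $+$ marks the next iterate. For an affine function $z$ of $(x,y)$, we write $\Delta z$ for its derivative along (2). The *path* of an algorithm is the polygon through its iterates.

## 2 Technical Results

Let $\mu$ be the current gap divided by the initial gap. Since $\Delta x^T\Delta y=0$, we have $\mu^+=(1-\alpha)\mu$. Call $w_i=x_iy_i/\mu$ the *weight* of the pair $(x_i,y_i)$, and put $\kappa_i=|\Delta x_i/x_i+\frac12|$. Then $\chi_i=\kappa_i^2-\frac14=\varrho(1+\varrho)$, where $\varrho$ is either $\Delta x_i/x_i$ or $\Delta y_i/y_i$.

A step multiplies $x_i$ and $y_i$, in some order, by
$$(1-\alpha/2)(1\pm\theta_i),\qquad \theta_i=\alpha\kappa_i/(1-\alpha/2).\tag{7}$$
Thus no product $x_iy_i$ increases along the path, and
$$w_i^+=w_i\Big(1-\frac{\alpha^2\chi_i}{1-\alpha}\Big).\tag{8}$$
Under (3), the factor in (8) is $1-\delta\alpha\chi_i/\chi$.

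The first lemma lets us specify problems by equations.

**Lemma 2.1** *Let $\mathcal A\subset\mathbb R^{2n}$ be an affine space of dimension at least $n$, all of whose directions satisfy $\Delta x^T\Delta y=0$.*

*(a) After exchanging $x_i$ and $y_i$ for some indices, $\mathcal A$ has the form $y=Mx+q$ with $M$ skew-symmetric.*

*(b) Split a pair into $k$ pairs by imposing $x_{i1}=\dots=x_{ik}=x_i$ and $\sum_l y_{il}=y_i$. The new space satisfies the hypothesis. If initially $y_{il}=y_i/k$, rule (3) generates the same steps as before.*

*Proof.* (a) Choose a maximal set $I$ such that the coordinates $\Delta x_I$ are independent on the direction space. Suppose that $\Delta x_I=0$ and that $\Delta y$ vanishes outside $I$. Then $\Delta x=0$. By polarization, $\Delta y$ is orthogonal to the $x$-part of every direction, so $\Delta y_I=0$. Hence $x_I$ and the $y_i$ with $i\notin I$ parametrize $\mathcal A$. The resulting matrix is skew-symmetric, and the exchanges do not affect the Newton direction.

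(b) The dimension grows by $k-1$, and $\Delta x^T\Delta y$ is unchanged. The equally split direction solves the new Newton system, so every copy has the original $\chi_i$. ∎

We use two building blocks. A *fold* is a pair written in the variables $a=x-y$, $b=x+y$, and $u=2\sqrt{xy}$. From (2),
$$b=\sqrt{a^2+u^2},\qquad \Delta b=\frac ab\,\Delta a-\frac{u^2}{2b},\qquad \kappa=\frac{|\Delta a+a/2|}{b}.\tag{9}$$
A *chain* of length $d$ and range $c$ consists of $d$ folds with $a_{i+1}=b_i-2^{-i}c$. Its input is $a_1$ and its output is $a_{d+1}$. Let $U=\sum u_i$, and let $\tau(a_1)$ be the output obtained by setting every $u_i$ to zero.

**Lemma 2.2** *(a) The map $\tau$ is 1-Lipschitz, $\tau(2^{-d}c)=0$, and $|\tau|\le2^{-d}c$ on $[-c,c]$. Moreover, $|a_{d+1}-\tau(a_1)|\le U$.*

*(b) Every $|a_i|$ and $b_i$ is within $c+U$ of $|a_1|$, and $|\Delta a_i|\le|\Delta a_1|+U$.*

*(c) Let $d\ge4$. Suppose that $U\le2^{-d}c/4$ along a path on which the input crosses a subinterval of $[-c,c]$ of length $c/2$. Then the output rises from $-\frac342^{-d}c$ to $\frac342^{-d}c$ on at least $2^{d-4}$ nonoverlapping parts of the path.*

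*Proof.* By induction on $d$, the map $\tau$ alternates between $\pm2^{-d}c$ at the multiples of $2^{1-d}c$ in $[-c,c]$ and is affine between them. Parts (a) and (b) follow from this, from $0\le b_i-|a_i|\le u_i$, and from (9). In (c), the input visits at least $2^{d-2}$ consecutive multiples in order. ∎

A *box* consists of two pairs $(1+\xi,y_+)$ and $(1-\xi,y_-)$, with weights $w_+$ and $w_-$. Put $F=y_--y_+$. The box contributes $-\Delta\xi\Delta F$ to $\Delta x^T\Delta y$, and
$$F=\mu\Phi(\xi),\qquad F+\Delta F=\mu\Phi'(\xi)\Delta\xi,\qquad \Phi(\xi)=\frac{w_-}{1-\xi}-\frac{w_+}{1+\xi}.\tag{10}$$
For unit weights, the inverse of $\Phi$ is $S(A)=A/(1+\sqrt{1+A^2})$. We have
$$1-|S(A)|=O\Big(\frac1{1+|A|}\Big),\qquad \frac{S'(A)}{1-|S(A)|}=\frac{1+|S(A)|}{2\sqrt{1+A^2}}.\tag{11}$$
For $|A|\ge2$, the function $B(A)=S(A+1)-S(A-1)$ satisfies
$$B(A)=2A^{-2}\big(1+O(1/|A|)\big),\qquad B'(A)=-4A^{-3}\big(1+O(1/|A|)\big).\tag{12}$$

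**Lemma 2.3** *Let $\eta$ be sufficiently small, $|w_\pm-1|\le\eta$, and $F/\mu=A+O(\eta(1+|A|))$. Then*
$$1\pm\xi=(1\pm S(A))(1+O(\eta)),\qquad \Delta\xi=(1+O(\eta))\,S'(A)(F+\Delta F)/\mu.$$

*Proof.* Write $\xi=\tanh(\zeta/2)$. Then $\Phi(\xi)=\sinh\zeta+O(\eta\cosh\zeta)$, so $\zeta=\operatorname{arsinh}A+O(\eta)$. The functions $\log(1\pm\xi)$ are 1-Lipschitz in $\zeta$, which proves the first claim. Consequently $\Phi'(\xi)=(1+O(\eta))/S'(A)$, and (10) gives the second. ∎

## 3 The Complexity of the Basic Algorithm

By (8), a pair loses weight at the full rate $\delta$ only while it attains $\chi$. We arrange that all folds of one chain nearly attain $\chi$ almost all the time. To do so, we feed the chain an alternating train of sharp pulses whose relative rate of change exceeds that of the pairs producing them. Once the chain has lost its weight, its input is swept through its range many times.

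Fix a large integer $L$; in this section $o(1)$ refers to $L\to\infty$. Put
$$R=L^{25},\quad\gamma=R^{-2},\quad\eta=L^{-10},\quad h=2\log(1+L^{-22}),\quad\rho=Rh\sim2L^3.$$
Choose integers $\ell\ge0$ and $1\le d,p\le L$ such that $\bar\epsilon=4^{-\ell}\ge e^{-L}$ and $N=4^p\ge R^6$. Choose $H\in[32N,128N]$, and put $c=\sqrt{N\bar\epsilon}$. The problem has four parts.

1. The *fine chain* has length $d$, range $c'=\gamma L^{-8}\sqrt{\bar\epsilon}$, input $a$, and output $z_0$.

2. There are $r=L(\ell+1)$ boxes called *absorbers*, followed by one box called the *source*. Each of $1,\frac12,\dots,2^{-\ell}$ occurs $L$ times among the constants $c_1,\dots,c_r$, and $c_{r+1}=2c$. We impose
$$z_{l-1}=F_l/c_l+c_l\xi_l\qquad(1\le l\le r+1),\tag{13}$$
where $z_l=z_{l-1}-2c_l\xi_l$ for $l\le r$, and $z_{r+1}=z_r-4c(1+\xi_{r+1})$.

3. The *coarse chain* has length $p$, range $c$, input $z_{r+1}+\sqrt{\bar\epsilon}$, and output $z$.

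4. For each integer $j$ with $-1\le jh\le L+1$ there are two boxes called *switches*, indexed by $j\pm$. There are fewer than $R$ switches. One further pair $(x_0,y_0)$ is the *clock*. With $\nu_j=e^{-jh}$ and $\lambda_{j\pm}=\pm(-1)^j\sqrt{\nu_j}$, we impose
$$\begin{aligned}F_{j\pm}&=R\nu_j-(R\mp1)x_0-\gamma\lambda_{j\pm}(a+z)/4,\\ y_0&=R^6-\textstyle\sum(R\mp1)\xi_{j\pm},\\ a&=z+\gamma\sigma,\qquad\text{where }\sigma=\textstyle\sum\lambda_{j\pm}\xi_{j\pm}.\end{aligned}\tag{14}$$

Each fold or box in parts 1–3 contributes $((\Delta\,\text{output})^2-(\Delta\,\text{input})^2)/4$ to $\Delta x^T\Delta y$. These terms telescope to $-\gamma\Delta\sigma(\Delta a+\Delta z)/4$, which part 4 cancels. There is one equation for each fold, each box, and the clock. Hence the solution space, if nonempty, has dimension at least the number of pairs, and Lemma 2.1 applies. All coefficients are rational.

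We prescribe the initial weights $w_i^0$ to be $(\gamma\eta)^2=L^{-120}$ for the folds, $R^6$ for the clock, $H$ for the pair $(1-\xi,y_-)$ of the source, and 1 for all other pairs.

For $\bar\epsilon\le\mu\le1$, define $s=h^{-1}\log(1/\mu)$, $A_j=R(\nu_j/\mu-1)$, and
$$g_0=\sum_j(-1)^j(\nu_j/\mu)^{1/2}B(A_j),\qquad g_1=R\sum_j(-1)^j(\nu_j/\mu)^{3/2}B'(A_j).$$
Since $\nu_j/\mu=e^{h(s-j)}$ and $|\sinh t|\ge|t|$,
$$\frac{\nu_j}\mu\le1+|A_j|,\qquad\frac{(\nu_j/\mu)^{1/2}}{|A_j|}\le\frac1{\rho|s-j|},\qquad\sum_j\frac{(\nu_j/\mu)^{1/2}}{1+|A_j|}=O(1).\tag{15}$$
In particular, $g_0=O(1)$ and $g_1=O(R)$.

**Lemma 3.1** *There is a strictly feasible starting point with the prescribed weights for which the following holds. Suppose that the steps satisfy $\alpha\chi\le2$ whenever $\chi\ge1/(5h^2)$. Then at every iterate with $\mu\ge\bar\epsilon$:*

*(a) $\chi\ge1/(5h^2)$, $\alpha=O(h^2)$, and $w_i\le(1+\eta)w_i^0$ for all $i$.*

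*(b) $a=\gamma\sqrt\mu\,(g_0+O(L^{-9}))$ and $\Delta a=\gamma\sqrt\mu\,(g_1+O(\eta R))$. Both $\gamma\sigma$ and $z_{r+1}$ are $O(\gamma\sqrt\mu)$.*

*(c) If $|s-j|\ge1/L$, the pairs of the switches $j\pm$ have $\kappa_i\le(1+o(1))/(h|s-j|)+O(1)$. Pairs outside the switches and the fine chain have $\kappa_i=O(L^{14})$.*

*Proof.* We maintain two invariants.

(I) The ratio $w_i/w_i^0$ is at most $1+\eta$ for every pair, and at least $1-\eta$ outside the fine chain. For the clock and the absorbers it is within $\gamma L^{-12}$ of 1.

(II) $|a|,|z|\le\gamma L^2\sqrt\mu$.

Under (I), both chains have $U=O(\gamma L^{-9}\sqrt\mu)$.

*Values.* Since $y_0=R^6+O(R^2)$, we have $|x_0/\mu-1|\le\gamma$. By (14) and (II), Lemma 2.3 applies to the switch $j\pm$ with $A=A_j\pm1$. Thus
$$\xi_{j\pm}=S(A_j\pm1)+O\big(\eta/(1+|A_j|)\big),$$
and (15) gives $\sigma=\sqrt\mu\,(g_0+O(\eta))$.

Lemma 2.2(b) gives $z_0=O(\gamma L^2\sqrt\mu)$. For an absorber, write $\Phi(\xi_l)=\Phi(0)+\varphi\xi_l$. Here $\Phi(0)=O(\gamma L^{-12})$, and $\varphi\ge1$ is a value of $\Phi'$ at a point between 0 and $\xi_l$. Solving (13),
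$$\xi_l=\frac{c_lz_{l-1}-\mu\Phi(0)}{\mu\varphi+c_l^2},\qquad z_l=\Gamma_l(\varphi)z_{l-1}+O(\gamma L^{-12}\sqrt\mu),$$
where $\Gamma_l(\varphi)=(\mu\varphi-c_l^2)/(\mu\varphi+c_l^2)$. As $|\Gamma_l|\le1$ and $r=O(L^2)$, all these $z_l$ are $O(\gamma L^2\sqrt\mu)$. Hence $\xi_l=o(1)$ and $\varphi=2+o(1)$. At least $L$ absorbers have $\mu/c_l^2\in[\frac12,2]$, and therefore $|\Gamma_l|\le\frac23$. It follows that $z_r=O(\gamma\eta\sqrt\mu)$.

At the source, (13) gives $|F|\le5N\mu$, while $y_-\ge w_-\mu/2\ge15N\mu$. Thus $y_+\ge10N\mu$ and $1+\xi\le1/N$, so $z_{r+1}=O(\gamma\eta\sqrt\mu)$. Lemma 2.2(a) now gives $z=O(\gamma L^{-9}\sqrt\mu)$. The formula for $a$ follows, and in particular $a=O(\gamma\sqrt\mu)$.

*The starting point.* Set $\mu=1$ and fix the prescribed weights. Take any triple $(a,z,x_0)$ with $|a|,|z|\le\gamma L^2$ and $|x_0-1|\le\gamma$. It determines the switches, $\sigma$, and $y_0$. Passing $a$ through parts 1–3 determines an output $\tilde z$, because (13) has a unique solution $\xi_l$, continuous in $z_{l-1}$.

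By the estimates just made, the continuous map
$$(a,z,x_0)\mapsto(\tilde z+\gamma\sigma,\ \tilde z,\ R^6/y_0)$$
sends this set of triples into itself. Brouwer's theorem gives a fixed point. It defines a strictly feasible point satisfying (I) and (II).

*Directions.* Put
$$P=\frac{|\Delta y_0|}{y_0}=\frac{|x_0+\Delta x_0|}{x_0},\qquad Z=\frac{|\Delta a|+|\Delta z|}{\gamma\sqrt\mu},\qquad Q=RP+\gamma^2(Z+1).$$
Lemma 2.3 and (14) give
$$\Delta\xi_{j\pm}=(1+O(\eta))\,S'(A_j\pm1)\big[R\nu_j/\mu+O(Q(1+|A_j|))\big].\tag{16}$$
By (11) and (15),
$$\Delta\sigma=\sqrt\mu\,(g_1+O(\eta R+Q)),\qquad P=O((R+Q)/R^4).$$

For the absorbers and the source, (10) and (13) give
$$\Delta\xi_l=\frac{c_l\Delta z_{l-1}+F_l}{\mu\Phi'(\xi_l)+c_l^2}.\tag{17}$$
An absorber has $F_l/c_l=(z_{l-1}+z_l)/2$, so
$$|\Delta z_l|\le|\Gamma_l(\Phi'(\xi_l))|\,|\Delta z_{l-1}|+|z_{l-1}|+|z_l|.$$
Hence all these $\Delta z_l$ are $O(\gamma\sqrt\mu\,(Z+L^4))$, and
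$$\Delta z_r=O\big(\gamma\sqrt\mu\,((2/3)^LZ+L^4)\big).\tag{18}$$
At the source, $\mu\Phi'\ge y_+/(1+\xi)$, so (17) gives $|\Delta\xi|/(1+\xi)=O(1+|\Delta z_r|/\sqrt\mu)$. The bound (18) therefore extends to $\Delta z_{r+1}$. By Lemma 2.2(b), it also holds for $\Delta z$ and for every $\Delta a_i$ in the coarse chain.

Using $\Delta a=\Delta z+\gamma\Delta\sigma$, we obtain
$$Z=O\big((2/3)^LZ+R+Q\big),\qquad Q=O\big((R+Q)/R^3+\gamma^2(Z+1)\big).$$
Thus $Z=O(R)$, $Q=O(1)$, and $P=O(R^{-3})$. This completes (b).

The same estimates give $|\chi_i|=O(\gamma R)$ for the clock and the absorbers, and $\kappa_i=O(1)$ for the source. In the coarse chain $u_i\ge\gamma\eta\sqrt\mu$, so (9) and (18) give $\kappa_i=O(L^{14})$.

By (11) and (16), the larger of the two values $\kappa_i$ in the switch $j\pm$ is
$$C_{j\pm}\,\frac{R\nu_j/\mu}{\sqrt{1+(A_j\pm1)^2}}+O(1),\qquad \tfrac12-o(1)\le C_{j\pm}\le1+o(1).$$
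The index $j$ nearest to $s$ has $|A_j\pm1|\le0.6\rho$. This gives $\chi\ge1/(5h^2)$, and hence $\alpha=O(h^2)$. If $|s-j|\ge1/L$, then $|A_j|=\Omega(L^2)$, and the inequality $e^t/|e^t-1|\le1+1/|t|$ proves (c).

*The next iterate.* Since $\alpha Z=o(1)$, invariant (II) persists. The steps taken so far have $\sum\alpha\le L+1$ and $\sum\alpha^2=O(Lh^2)=O(L^{-43})$. By (8), each step changes $\log w_i$ by $O(\alpha^2|\chi_i|)$ and raises it by at most $\alpha^2$. The latter fact settles the fine chain.

The total change is $O(\gamma L^{-18})$ for the clock and the absorbers, and $O(L^{-15})$ for the source and the coarse chain. For a switch, the iterates with $h|s-j|\ge\sqrt h$ contribute $O(Lh)$, by (c). The remaining iterates have total step length $O(\sqrt h)$, and each contributes $O(\alpha)$. The total is $O(L^{-11})$, so (I) persists. ∎

Let $\langle s\rangle$ be the distance from $s$ to $\mathbb Z$. Call an iterate with $\mu\ge\bar\epsilon$ *regular* if $s$ is at distance at least $1/L$ from $\frac12\mathbb Z$. At the other iterates with $\mu\ge\bar\epsilon$, the number $\log(1/\mu)$ lies in one of $O(L/h)$ intervals of length $2h/L$. Their step lengths therefore sum to $O(1)$.

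**Lemma 3.2** *Assume the setting of Lemma 3.1, and let $G(s)=\pi^2\cos\pi s/\sin^2\pi s$. If $\langle s\rangle\ge1/L$, then*
$$\Delta a=2\gamma\sqrt\mu\,R\rho^{-3}G'(s)(1+O(1/L)).$$
*At a regular iterate, also $a=2\gamma\sqrt\mu\,\rho^{-2}G(s)(1+O(1/L))$, and every fold of the fine chain satisfies*
$$\kappa_i\ge\frac{2-o(1)}{h\langle s\rangle},\qquad\chi_i\ge(1-O(1/L))\chi.$$

*Proof.* Differentiating the partial fraction expansion of $\pi/\sin\pi s$ gives $G(s)=\sum_{j\in\mathbb Z}(-1)^j(s-j)^{-2}$. By (12), the terms of $g_0$ and $g_1$ with $|s-j|\le L^3$ agree with those of $2\rho^{-2}G$ and $2R\rho^{-3}G'$ up to a relative error $O(L^{-2})$.

For the other terms, $|A_j|\ge\rho L^3/2$. By (15), they sum to $O(\rho^{-2}L^{-3}\log L)$ and $O(R\rho^{-3}L^{-6})$, respectively. Thus
$$g_0=2\rho^{-2}\big(G+O(L^{-2}\langle s\rangle^{-2})\big),\qquad g_1=2R\rho^{-3}\big(G'+O(L^{-2}\langle s\rangle^{-3})\big).$$
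We have $|G'|=\pi^3(1+\cos^2\pi s)/|\sin\pi s|^3\ge\langle s\rangle^{-3}$. At regular iterates, $|G|\ge2L^{-1}\langle s\rangle^{-2}$. Lemma 3.1(b) now gives both formulas.

At a regular iterate, $|a|=\Omega(\gamma L^{-7}\sqrt\mu)$. Lemma 2.2(b) gives $b_i=|a|(1+O(1/L))$ throughout the fine chain, and so $u_i/b_i=O(L^{-3})$. Applying (9) to at most $L$ folds, we get $|\Delta a_i|=|\Delta a|(1+O(1/L))$ and
$$\kappa_i=\frac1h\Big|\frac{G'}{G}\Big|(1+O(1/L)),\qquad\Big|\frac{G'}G\Big|=\frac{\pi(1+\cos^2\pi s)}{|\sin\pi s\cos\pi s|}\ge\frac2{\langle s\rangle}.$$
By Lemma 3.1(c), these values exceed those of all other pairs. ∎

**Theorem 3.3** *There is an absolute constant $n_0$ with the following property. Let $\delta\in(0,1)$, $\pi_0\in(0,1]$, and $0<\epsilon\le10^{-3}$. Suppose that $n\ge\max\{n_0,L^{300}\}$, where $L=\lceil\log(n/(\pi_0\epsilon))\rceil$. Then there is a skew-symmetric problem of order $n$, with rational data of size polynomial in $n$, and a starting point of centrality $\pi_0$, for which rule (3) satisfies (5).*

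*Proof.* Choose $\bar\epsilon=4^{-\ell}\in[33\epsilon,132\epsilon)$ and $d=\lceil\delta\ell\rceil+4$. Put $W=nL^{-120}/\pi_0$, and let $N$ be the power of 4 with $32N\le W-2R^6<128N$. Then $N\ge R^6$ and $N=\Omega(W)$. Set $H=W-2R^6$.

The weights other than $H$ are multiples of $L^{-120}$, and their sum is less than $2R^6$. Raise this sum to exactly $2R^6$ by adding one decoupled pair with $y_i=1$. It has $\chi_i=0$ and does not affect the steps.

Split these pairs into $2L^{270}$ pairs of weight $L^{-120}$. Split the pair of weight $H$ into $n-2L^{270}$ equal pairs, each of weight at least $L^{-120}$. The result has order $n$, initial gap $W\le130N$, and centrality $\pi_0$. Gaussian elimination gives data $(M,q)$ of polynomial size. By Lemma 2.1, we may count iterations on the unsplit problem.

Let $k_1$ be the last iterate with $\mu\ge\bar\epsilon$. By Lemma 3.1(a), it has $\mu=(1+o(1))\bar\epsilon$. The regular steps before it have total length at least $\log(1/\bar\epsilon)-O(1)$. Lemma 3.2 and (8) therefore give
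$$w_i=O\big((\gamma\eta)^2\bar\epsilon^{\,\delta}\big)$$
in the fine chain at $k_1$. Products never increase, so on the rest of the path $x_iy_i\le2w_i^0\bar\epsilon$ for all $i$. There the fine chain has $U=O(\gamma L^{-9}\bar\epsilon^{(1+\delta)/2})$, and the coarse chain has $U=o(\sqrt{\bar\epsilon})$. Both meet the condition on $U$ in Lemma 2.2(c).

Follow the path from $k_1$ for as long as the coarse input remains in $[-c,c]$. We claim that on this portion
$$|\gamma\sigma|\le\sqrt{\bar\epsilon}/4\qquad\text{and}\qquad\mu>\epsilon.\tag{19}$$

Here $|z|\le\frac54\sqrt{\bar\epsilon}$ and $x_0\le3\bar\epsilon$. The first inequality holds at $k_1$. While it holds, (14) gives $F_{j\pm}\ge\nu_j$ for every $\nu_j\ge8\bar\epsilon$, and hence $0<1-\xi_{j\pm}\le2\bar\epsilon/\nu_j$. So $\sqrt{\nu_j}\,|\xi_{j+}-\xi_{j-}|\le6\sqrt{\bar\epsilon}$ for these $j$. The same bound is trivial for the other $j$. Thus $|\gamma\sigma|\le6\sqrt{\bar\epsilon}/R$, and the first inequality persists by continuity.

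It follows that $|z_0|\le3\sqrt{\bar\epsilon}$. In any box, $-F\xi$ is at most the larger of the two products. Each absorber therefore satisfies $z_l^2-z_{l-1}^2=-4F_l\xi_l\le8\bar\epsilon$, which gives $|z_r|=O(L\sqrt{\bar\epsilon})\le c/10$. Since $|z_{r+1}|\le1.1c$, the source has $1+\xi\le0.3$, and (13) gives $F\ge2.6c^2$. Hence the gap is at least $(1-\xi)y_-\ge4N\bar\epsilon$, and $\mu>\bar\epsilon/33$. This proves (19).

The coarse input starts at $(1+o(1))\sqrt{\bar\epsilon}$, and by (19) it reaches $\pm c$ before iteration $K=K(\epsilon)$. By Lemma 2.2(c) and (19), the fine input $a=z+\gamma\sigma$ crosses $[-c',c']$ at least $2^{p-4}$ times. A second application shows that $b_d$, in the last fine fold, grows by a factor of 7 at least $2^{p+d-8}$ times.

The variable $b_d$ is affine on each step. By (7) and (3), a step raises $\log b_d$ by at most
$$\alpha(\sqrt\chi+\tfrac12)\le\sqrt{\delta\alpha}+\alpha/2.$$
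Since $\bar\epsilon<132\epsilon$, the steps from $k_1$ to $K$ have $\sum\alpha=O(1)$. The Cauchy-Schwarz inequality gives $2^{p+d-8}\le O(\sqrt{\delta K}+1)$. Therefore $K=\Omega(N\epsilon^{-\delta}/\delta)$, which is (5). ∎

Take $\pi_0=1$ and $n=\lceil(2\log(1/\epsilon))^{300}\rceil$. The theorem then excludes every bound of the form $\epsilon^{-\delta'}$ times a polynomial in the input size and $\log(1/\epsilon)$, for $\delta'<\delta$.

The result also applies to the linear program $\min\{q^Tx:Mx+q\ge0,\ x\ge0\}$. This program is self-dual. From equal primal and dual starting points, its iterates are two copies of those for (1).

## 4 Potential Reduction Algorithms

Let $\delta\in(0,1]$ in (6), and put $\hat\chi=\sum_i\max\{\chi_i,0\}$. The *longest step rule* takes the largest strictly feasible step that does not increase $\psi$, as allowed in [5]. The *Armijo rule* is Algorithm PDPR of [7]. It starts from a trial step of at least $\frac12$ and divides by $\beta>1$ until the new point is strictly feasible and $\psi^+-\psi\le-\vartheta\delta\alpha$, where $\vartheta\in(0,1)$. A step that reaches a solution ends the run.

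**Lemma 4.1** *(a) If $\psi^+\le\psi$, then $\alpha\chi\le\delta+n\alpha/4$.*

*(b) Both rules satisfy*
$$\alpha\ge c_0\delta/(1+\hat\chi),\tag{20}$$
*with $c_0=\frac14$ and $c_0=(1-\vartheta)/(4\beta)$, respectively.*

*Proof.* By (8),
$$\psi^+-\psi=\delta\log(1-\alpha)-\sum_i\log\Big(1-\frac{\alpha^2\chi_i}{1-\alpha}\Big).$$
Since $\chi_i\ge-\frac14$, this is at least $\alpha(\alpha\chi-\delta-n\alpha/4)/(1-\alpha)$, which gives (a). If $\alpha\le\delta/(4(1+\hat\chi))$, the step is strictly feasible and the change is at most $-\delta\alpha+4\alpha^2\hat\chi$. This gives (b). ∎

Write $\omega_i=x_iy_i/x^Ty$ and $\Psi=-\sum_i\log(n\omega_i)\ge0$. The initial value $\Psi_0$ is zero for a central start.

**Theorem 4.2** *Let $M$ be skew-symmetric, $n\ge2$, and $\epsilon\le\frac12$. If no step increases $\psi$ and (20) holds for some $c_0\in(0,1]$, then*
$$K(\epsilon)=O\Big(\frac n{c_0\delta}\,e^{\Psi_0/2}\,\epsilon^{-\delta/2}\log\frac1\epsilon\Big).$$

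*Proof.* Put $E=e^{\Psi_0/2}\epsilon^{-\delta/2}$. While $\mu>\epsilon$, we have $\prod_i(n\omega_i)\ge E^{-2}$. By the arithmetic-geometric mean inequality, any $n-1$ or $n-2$ of these factors have a bounded product. Hence
$$\omega_i^{-1/2}=O(\sqrt nE),\qquad(\omega_i\omega_j)^{-1/2}=O(nE)\quad(i\ne j).\tag{21}$$
Also, $\Delta x^T\Delta y=0$ gives $\sum_i\omega_i\kappa_i^2=\frac14$.

Fix a small absolute constant $c_1$. Only $O(\sqrt n\log(1/\epsilon))$ steps have $\alpha>c_1/\sqrt n$. For the others, Lemma 4.1(a) gives $\alpha^2\kappa_i^2\le3\sqrt n\,\alpha\le3c_1$. Divide these steps into $O(\sqrt n\log(1/\epsilon))$ runs of consecutive steps, each with $\sum\alpha\le1/\sqrt n$. Within a run, the gap and every $\omega_i$ vary by bounded factors. By (20), it suffices to prove that $\sum\alpha\hat\chi=O(\sqrt nE)$ in each run.

At the start of a run, scale the gap to 1 and number the pairs so that $\omega_1\le\omega_2\le\cdots$. Then $\sum_{i\ge2}\kappa_i^2=O(1/\omega_2)=O(nE)$, which is enough for those pairs. It remains to bound $\sum\alpha\kappa_1^2$.

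Let primes denote deletion of the first index, and write
$$M=\begin{pmatrix}0&-m^T\\ m&M'\end{pmatrix},\qquad D=\operatorname{diag}(y_i/x_i)_{i\ge2},\qquad V=(M'+D)^{-1}.$$
If $m=0$, then $\kappa_1=\frac12$ and we are done. Otherwise, elimination in (2) gives
$$\Delta y_1=r\Delta x_1+g,\qquad r=m^TVm>0,\qquad g=m^TVy'.\tag{22}$$
Let $\|f\|_D^2=f^TDf$. By skew-symmetry, $f^TVf=\|Vf\|_D^2=\|V^Tf\|_D^2$, and so $\|Vf\|_D\le\|f\|_{D^{-1}}$. Since $\|y'\|_{D^{-1}}\le1$, the number $\bar g=g/\sqrt r$ satisfies $|\bar g|\le1$.

In one step, the entries of $x'$ and $y'$ change by relative amounts at most $\theta=\alpha(1+\max_{i\ge2}\kappa_i)$. This number is small, and it is $O(\alpha\omega_2^{-1/2})$. The identity $V^+-V=V(D-D^+)V^+$ and the norm relations above give
$$r^+-r=O(\theta\sqrt{rr^+}),\qquad g^+-g=O(\theta\sqrt r).$$
Thus $r^+=r(1+O(\theta))$ and $\bar g^+=\bar g+O(\theta)$.

Put $v=x_1y_1$, $k=\Delta x_1/x_1+\frac12$, and $\zeta=\frac12\log(rx_1/y_1)$. Equations (2), (22), and (7) yield
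$$\bar g\operatorname{sech}\zeta=\sqrt v\,(\tanh\zeta-2k),\qquad\zeta^+-\zeta=\operatorname{artanh}\frac{\alpha k}{1-\alpha/2}+O(\theta).$$
Consider the bounded quantity $\Lambda=\bar g\arctan(\sinh\zeta)$. The derivative of $\arctan(\sinh\zeta)$ is $\operatorname{sech}\zeta$, and $\alpha|k|$ is small. Hence, for some $\lambda\in[\frac12,2]$,
$$\Lambda^+-\Lambda=\lambda\alpha k\sqrt v\,(\tanh\zeta-2k)+O(\theta)\le-\tfrac12\alpha\sqrt v\,\kappa_1^2+O(\theta).$$
Summing over the run and using (21),
$$\sum\alpha\kappa_1^2=O\big(\omega_1^{-1/2}+(n\omega_1\omega_2)^{-1/2}\big)=O(\sqrt nE).\qquad∎$$

The next example also covers Tunçel's rule. As explained in [7, Section 5], this rule takes the largest step for which $\min_ix_iy_i/(x^Ty)^{1+\delta}$ is at least its initial value.

**Theorem 4.3** *Fix $\delta\in(0,1]$, and start the problem*
$$y_1=x_2-x_3-18.9,\qquad y_2=x_3-x_1+0.9,\qquad y_3=x_1-x_2+21$$
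*at the central point with $x_iy_i=1/\epsilon$. As $\epsilon\to0$, both the longest step rule and Tunçel's rule have $K(\epsilon)=\Omega(\epsilon^{-\delta/2})$.*

*Proof.* The point $x=(1,21,1.1)$ is strictly feasible, so the central point exists. The target gap is 3. The two rules take the largest step satisfying, respectively,
$$27\omega_1\omega_2\omega_3\ge\mu^\delta\qquad\text{or}\qquad3\min_i\omega_i\ge\mu^\delta.\tag{23}$$
On each step considered below, the ray leaves the orthant at a positive gap. Hence the step ends with equality in (23).

Since $\sum y_i=3$, the differences $x_i-x_j$ are bounded, and initially $y_i=1+O(\epsilon)$. Put $\hat x=x+\Delta x$. The numbers $\Delta y_i=-(y_i/x_i)\hat x_i$ sum to zero, so $\min\hat x_i\le0\le\max\hat x_i$. The differences $\hat x_i-\hat x_j$ are $O(1+\epsilon\|\hat x\|)$. Thus $\hat x=O(1)$ and $\Delta y=O(\epsilon)$.

Along the first step, therefore,
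$$y_i=1+O(\epsilon),\qquad x_2=x_1+20+O(\epsilon),\qquad x_3=x_1+0.1+O(\epsilon).$$
Condition (23) is strict when $x_1=1$. So the step ends with $x_1=\Theta(\epsilon^\delta)$ and gap $20.1+o(1)$.

The gap equals $q^Tx\ge17-18.9x_1$, and a step at most doubles $x_1$. From now on, an iterate with $x_1\le\frac14$ and its successor both have gap above 3. At both, $x_1y_1=\Theta(\epsilon^\delta)$, by (23) and because products do not increase. By (7), such a step changes $\zeta=\log(x_1/y_1)$ by at most a constant $J\ge1$. Since $\zeta<0$ after the first step, the iterates must cross the zone $0\le\zeta\le3J$ before reaching the target.

In this zone, $x_1,y_1=\Theta(\epsilon^{\delta/2})$ and the gap is $17.01+21.9x_3+o(1)$. Thus $x_3<1/7$. Moreover, $x_2,y_2,y_3=\Theta(1)$ and $1/x_2+1/y_2+1/y_3<2$. With $d_i=y_i/x_i$, the Newton equations give
$$\Delta x_2=\frac{y_3-d_3y_2+(1+d_3)\Delta x_1}{1+d_2d_3},\qquad\Delta x_3=\frac{-y_2-d_2y_3+(1-d_2)\Delta x_1}{1+d_2d_3}.$$
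In the notation of (22),
$$r=\frac{d_2+d_3}{1+d_2d_3}=\Theta(1),\qquad -g=\frac{y_2y_3\,(1/x_3-1/x_2-1/y_2-1/y_3)}{1+d_2d_3}=\Theta(1).$$
Hence $\Delta x_1=-(y_1+g)/(r+d_1)$ is positive and $\Theta(1)$. It follows that $\zeta$ increases, $\kappa_1=\Theta(\epsilon^{-\delta/2})$, and $\kappa_2,\kappa_3=O(1)$. Feasibility forces $\alpha=o(1)$.

For the longest step rule, Lemma 4.1(a) gives $\alpha\chi_1\le2$. For Tunçel's rule, a step in the zone multiplies $\omega_i/\mu^\delta$ by $(1+O(\alpha^2))(1-\alpha)^{-\delta}>1$ for $i=2,3$. So the first pair attains equality in (23) after each such step. From the second iterate in the zone onward, (8) then gives
$$1-\frac{\alpha^2\chi_1}{1-\alpha}=(1-\alpha)^\delta\ge1-\alpha,$$
and again $\alpha\chi_1\le2$.

The second iterate in the zone has $\zeta\le2J$. Each later step in the zone raises $\zeta$ by $O(\alpha\kappa_1)=O(\epsilon^{\delta/2})$, and the result follows. ∎

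For the Armijo rule we obtain a weaker lower bound from the construction of Section 3.

**Theorem 4.4** *Given $\beta$ and $\vartheta$, there is a constant $c_2>0$ such that the following holds for all $\delta\in(0,1]$ and all sufficiently small $\epsilon$. There are a rational skew-symmetric problem and a starting point, with the size of $(M,q)$ and $1/\pi_0$ both polynomial in $\log(1/\epsilon)$, on which the Armijo rule has $K(\epsilon)\ge\epsilon^{-c_2\delta}$.*

*Proof.* Use the unsplit problem with $L=\lceil\log(1/\epsilon)\rceil$, $\bar\epsilon\in(\epsilon,4\epsilon]$, $d=1$, the least admissible $N$, and $H=32N$. Its order is $O(R)=o(h^{-2})$, so Lemma 4.1(a) supplies the hypothesis of Lemma 3.1. Let $i$ be the single fine fold.

At regular iterates, Lemmas 3.1(c) and 3.2 give
$$1+\hat\chi=\chi_i+O\big((h\langle s\rangle)^{-2}\big)=O(\chi_i).$$
By (20) and (8), such a step multiplies $w_i$ by at most $1-2c_2\delta\alpha$, for a suitable $c_2\in(0,1)$. Hence $u_i=O(\gamma\eta\sqrt\mu\,\epsilon^{c_2\delta})$ when $\bar\epsilon\le\mu\le2\bar\epsilon$.

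In this range, choose an interval $j+\frac14\le s\le j+\frac34$ with $j$ an integer. By Lemma 3.2, $|\Delta a|\ge\gamma\sqrt\mu$ at its iterates. At the first and last of them, $a$ has opposite signs and $|a|>u_i$. So the iterates cross the zone $|a|\le u_i$, which is a fixed interval of values of $\log(x_i/y_i)$.

By (7) and $\alpha\chi\le2$, each step changes this logarithm by $O(\min\{h,1/\kappa_i\})$. Within the zone, (9) gives $\kappa_i=\Omega(\eta^{-1}\epsilon^{-c_2\delta})$. The crossing thus takes at least $\epsilon^{-c_2\delta}$ steps. ∎

## 5 Concluding Remarks

On skew-symmetric problems with a central start, and allowing factors polynomial in $n$ and $\log(1/\epsilon)$, the exact exponent of $1/\epsilon$ is $\delta$ for rule (3). It is $\delta/2$ for the longest step rule. The difference has a simple source. Rule (3) lets many weights fall by the factor $\epsilon^\delta$ together, and a chain of such pairs can turn very often. The potential charges for each small weight separately.

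Our examples are strictly feasible, and skew-symmetry gives them strictly complementary solutions. The superlinear convergence theorem of [7] for rule (3) therefore applies to them. The lower bound measures the work done before that phase begins.

Some questions remain open. For Tunçel's rule, Theorem 4.3 and the comparison in [7, Section 5] place the exponent between $\delta/2$ and $\delta$. The start in Theorem 4.4 is not central, so for the Armijo rule from a central start we have only the upper bound. Finally, we have proved Theorem 4.2 only for skew-symmetric matrices.
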